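# Which quantum ensembles can a diffusion generate without feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse-time quantum diffusions generate ensembles of pure states with a Hamiltonian that depends on the current conditional state. We ask what remains possible when this feedback is removed, but the Hamiltonian and coupling operators may be arbitrary functions of time. We prove that a discrete ensemble can then be approximated if and only if its states lie in the union of two complementary subspaces. For a qubit, any two states are possible and three never are. More generally, the support of any attainable ensemble has a continuous projective symmetry. The optimal mean infidelity without feedback is at most the least eigenvalue of the average state, and we show that this bound is asymptotically exact for stabiliser states and random data sets. The worst case in dimension $d$ is therefore $(1-o(1))/d$. We also determine which finite rank-one measurements a diffusion can implement without feedback.

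***Introduction.*** A continuously measured quantum system is a source of random pure states. Bompais, Guţă and Garrahan [1] turned it into a general sampler by showing that the time reversal of a quantum diffusion is another quantum diffusion, steered by a feedback Hamiltonian. Related constructions appear in [2,3]. The feedback is demanding, since the conditional state must be computed in real time. It is also not obviously needed, because measurement back-action already makes the dynamics nonlinear.

Some ensembles are known to arise without it. Suitable monitoring produces the Haar ensemble [4], and indeed every Scrooge ensemble [5]. In the opposite direction, Huang, Zhao and Li [6] bound the feedback strength needed to prepare an ensemble under prescribed monitoring, and open-loop driving is known to fail for a monitored qubit reset task [7]. A parallel question concerns measurements. With feedback, weak measurements implement any POVM [8]. Restricted forms of feedback [9], and projective or coherent-state measurements without feedback [10,11], have also been studied.

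The positive results for ensembles treat particular families, and the negative ones fix the monitoring. They leave open whether feedback can always be avoided by choosing the couplings well and letting them depend on time. To our knowledge, no ensemble was known to resist all such choices.

Here we show that generic ensembles resist them. We classify the discrete ensembles that need no feedback (Theorem 1), find the sharp large-dimension error caused by removing it (Theorem 2), and answer the corresponding question for finite rank-one POVMs (Theorem 3). The lower bounds place no restriction on the duration, the number of channels, or the strength of the drive and the monitoring. All proofs are in the Supplementary Material.

***Open-loop quantum diffusions.*** Let $\mathcal H=\mathbb C^d$ with $d\ge2$. We write $\psi=|\psi\rangle\langle\psi|$ for a pure state, and $[x]$ for the pure state defined by a nonzero vector $x$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The stochastic Schrödinger equation (SSE) is

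$$
d\psi_t=\Big(-i[H_t,\psi_t]+\sum_{m=1}^M\mathcal D_{L_{m,t}}(\psi_t)\Big)dt+\sum_{m=1}^M\mathcal K_{L_{m,t}}(\psi_t)\,dW^m_t, \tag{1}
$$

where the $W^m$ are independent Wiener processes and

$$
\mathcal D_L(\psi)=L\psi L^\dagger-\tfrac12\{L^\dagger L,\psi\},\qquad
\mathcal K_L(\psi)=L\psi+\psi L^\dagger-\operatorname{tr}(L\psi+\psi L^\dagger)\,\psi .
$$

An *open-loop protocol* consists of $M$, $T$, and bounded measurable deterministic functions $H_t=H_t^\dagger$ and $L_{m,t}$ on $[0,T]$. Let $\mathcal R$ be the set of laws of $\psi_T$ obtained from such protocols and deterministic pure initial states. As in [1], the measurement supplies all the randomness. Drawing the target state classically in advance would make the task empty.

We compare ensembles through the mean infidelity

$$
\mathcal I(\mu,\nu)=\min\mathbb E\,[1-\operatorname{tr}(\chi\psi)],\qquad
\Delta(\mu)=\inf_{\nu\in\mathcal R}\mathcal I(\mu,\nu), \tag{2}
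$$

where the minimum is over couplings of $\chi\sim\mu$ and $\psi\sim\nu$. The quantity $\sqrt{\mathcal I}$ is the 2-Wasserstein metric for the trace distance, and it metrises weak convergence. We call $\mu$ *feedback-free* if $\Delta(\mu)=0$.

This class of protocols contains heterodyne detection and white-noise Hamiltonians. It even contains instantaneous feedback proportional to the measured currents, which only redefines $H$ and $L_m$ [12]. Starting from the invariant measure of a mixing SSE, as in [1], adds nothing, because that measure is itself feedback-free. What is excluded is control that depends on the past record.

***Ensembles that need no feedback.*** Call a set of pure states *split* if its vectors lie in $V_1\cup V_2$ for some decomposition $\mathcal H=V_1\oplus V_2$ into nonzero subspaces. The subspaces need not be orthogonal. Our first main result is the following.

**Theorem 1.** *Let $\mu$ be a probability measure on pure states.*

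*(a) If the support of $\mu$ is split, then $\mu$ is feedback-free.*

*(b) If $\mu$ is feedback-free, there is an operator $K$, not a multiple of the identity, such that the maps*

$$
[x]\longmapsto[e^{sK}x],\qquad s\in\mathbb R, \tag{3}
$$

*preserve the support of $\mu$ and fix each of its atoms.*

*(c) If $\mu$ is discrete, or has totally disconnected support, then it is feedback-free if and only if its support is split.*

For a discrete ensemble, the answer thus depends only on the linear relations among its states, and not on their probabilities or overlaps. Any $d$ states are split, whereas $d+1$ states in general position are not. Since finite non-split ensembles are dense, the feedback-free ensembles form a closed, nowhere dense set.

The mechanism behind (b) is that an open-loop Hamiltonian moves all trajectories rigidly. Any focusing of trajectories must come from the couplings, and these also inject noise. The last portion of that noise cannot be removed, so it has to move the target support into itself. The effect is specific to diffusions: photon counting with jump operators $\sqrt{p_i}\,|\chi_i\rangle\langle k|$, $k=1,\dots,d$, generates any finite ensemble $\sum_ip_i\delta_{\chi_i}$.

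***The price of removing feedback.*** A set contained in a hyperplane is split. One can therefore approximate any target by discarding its least populated direction. Our second main result shows that, for well-separated and well-spread targets, no open-loop protocol does appreciably better.

**Theorem 2.** *Let $\rho=\int\chi\,d\mu(\chi)$ have least eigenvalue $\lambda_{\min}(\rho)$. Then*

$$
\Delta(\mu)\le\lambda_{\min}(\rho)\le 1/d. \tag{4}
$$

*Suppose also that distinct states in the support of $\mu$ are at trace distance at least $\delta\in(0,1]$, that $\|\rho\|\le\kappa/d$, and that for some $\beta\in[1/d,1]$,*

$$
\int\big|\operatorname{tr}B(\chi-\rho)\big|^2d\mu(\chi)\le\frac{\beta}{d}\,\|B\|_2^2\quad\text{for all operators }B. \tag{5}
$$

*Then, with a constant $C_\kappa$ depending only on $\kappa$,*

$$
\Delta(\mu)\ge\lambda_{\min}(\rho)-\frac{C_\kappa\,\beta^{1/20}}{\delta^2\,d}. \tag{6}
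$$

*Moreover, $\sup_\mu\Delta(\mu)=\big(1-O(d^{-1/20})\big)/d$ as $d\to\infty$.*

In this asymptotic sense, feedback is worth one dimension of Hilbert space. Some spreading condition is needed for (6): a uniformly weighted orthonormal basis has $\lambda_{\min}=1/d$ but is feedback-free. We have not optimised the exponent $1/20$.

***Measuring without feedback.*** Apply an open-loop protocol to an unknown input, and process the complete record classically in any way. We call the resulting POVM an *open-loop measurement*.

**Theorem 3.** *A POVM with finitely many rank-one effects is a limit of open-loop measurements if and only if all its effects commute with some orthogonal projector $\Pi\ne0,\mathbb 1$. Trine and symmetric informationally complete (SIC) POVMs cannot be approximated even if the protocol is chosen at random beforehand.*

The feedback in the universality theorem of [8] is therefore indispensable for diffusive measurements on the system alone. The same commutation condition was found by Wang and Ying [13] for exact implementation by adaptive sequences of *projective* measurements, and our sufficiency proof adapts their sequential construction. In their setting, necessity follows from the first projector applied. A diffusion has no first projector, and we instead deduce necessity from Theorem 1 by reversing time.

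***Example.*** For a qubit, Theorem 1 says that a feedback-free ensemble has at most two atoms. The trine, BB84 and tetrahedral ensembles all require feedback. The great-circle ensemble used as an illustration in [1] does not. If $\hat n$ is its normal, the coupling $L=i\,\hat n\cdot\vec\sigma$ spreads any state on the circle uniformly over it. Circles are exceptional in this respect: *a smoothly embedded closed curve on the Bloch sphere is the support of a feedback-free ensemble if and only if it is a circle.*

For $n$ qubits, the uniform ensemble of stabiliser states satisfies the hypotheses of Theorem 2 with $\kappa=1$, $\delta^2=1/2$ and $\beta=2^{-n}$. Hence

$$
\Delta(\mu_{\rm stab})=2^{-n}\big(1-O(2^{-n/20})\big). \tag{7}
$$

Likewise, if $\mu$ is the empirical measure of $N$ independent Haar states with $d\ln d\ll N\le2^{d/3}$, then $d\,\Delta(\mu)\to1$ in probability.

***Outlook.*** Control based on the past record is necessary for a universal diffusive sampler in every finite dimension. It is needed already to reproduce a generic training set of $d+1$ states. The accuracy it buys, however, shrinks as $1/d$. Our open-loop protocols address the target states one at a time, so for large systems the main benefit of feedback may lie in efficiency.

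Two questions remain open. For ensembles outside part (c) of Theorem 1, we have a sufficient condition and a necessary condition, but no full classification. We also do not know the exact value of $\Delta$ for small examples such as the trine.

---

# Supplementary Material

## I. Linear form of the evolution

We use the standard linear representation of the SSE [14]. Under a reference measure $\mathbb P_0$, the records $Y^m$ are independent Wiener processes, and the propagator solves

$$
dG_{t,s}=\Big(A_t\,dt+\sum_mL_{m,t}\,dY^m_t\Big)G_{t,s},\qquad G_{s,s}=\mathbb 1. \tag{8}
$$

Here $A_t=-iH_t-\frac12\Lambda_t$ and $\Lambda_t=\sum_mL_{m,t}^\dagger L_{m,t}$. Thus (8) describes a protocol exactly when $A_t+A_t^\dagger+\Lambda_t=0$. In that case

$$
\mathbb E[f(\psi_t)\mid\psi_s=\phi]=\mathbb E_0\Big[\big\|G_{t,s}|\phi\rangle\big\|^2f\big([G_{t,s}|\phi\rangle]\big)\Big]. \tag{9}
$$

We call $G=G_{T,0}$ the Kraus operator of the protocol.

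The kernel (9) maps continuous functions to continuous functions, and protocols can be concatenated. Hence open-loop protocols map feedback-free ensembles to feedback-free ensembles. By dominated convergence, so does any kernel that is a weak limit of such kernels at each initial state.

The next lemma is a form of the finite-time quantum Doob transform [15].

**Lemma 1.** *Let $G$ solve (8) with arbitrary bounded deterministic $A_t$ and $L_{m,t}$, and let $B$ be invertible. Set $\Gamma_0=\mathbb E_0[G^\dagger B^\dagger BG]$. Then $BG\,\Gamma_0^{-1/2}$ is the Kraus operator of an open-loop protocol.*

*Proof.* Let $\Gamma_t=\mathbb E_0[G_{T,t}^\dagger B^\dagger BG_{T,t}]$. The mean $\bar G=\mathbb E_0G_{T,t}$ solves a linear ODE and is invertible, so $\Gamma_t\ge\bar G^\dagger B^\dagger B\bar G>0$. Moreover,

$$
\dot\Gamma+A^\dagger\Gamma+\Gamma A+\sum_mL_m^\dagger\Gamma L_m=0. \tag{10}
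$$

Put $R_t=\Gamma_t^{1/2}$, which is Lipschitz in $t$. Then $R_tG_{t,0}R_0^{-1}$ solves (8) with

$$
A'=(\dot R+RA)R^{-1},\qquad L'_m=RL_mR^{-1}.
$$

The operator $R\,(A'+A'^\dagger+\sum_mL_m'^\dagger L'_m)\,R$ equals the left side of (10), so these coefficients define a protocol. Finally, $B=UR_T$ for a unitary $U$, which we apply as a last Hamiltonian pulse. ∎

For invertible $B$, define the filtered ensemble $B\star\mu$ by

$$
\int f\,d(B\star\mu)=\frac{\int\|B|\psi\rangle\|^2f([B|\psi\rangle])\,d\mu}{\int\|B|\psi\rangle\|^2\,d\mu}.
$$

This is a group action, continuous in $\mu$. If $\nu\in\mathcal R$ is generated from $\phi$, the protocol of Lemma 1 generates $B\star\nu$ from $[\Gamma_0^{1/2}|\phi\rangle]$. Therefore

$$
\mu\text{ is feedback-free}\iff B\star\mu\text{ is feedback-free}. \tag{11}
$$

## II. Generating split ensembles

We prove Theorem 1(a). In Steps 1–3 the blocks $V_1,V_2$ are orthogonal, and $\Pi$ projects onto $V_1$.

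*Step 1. Block measurement.* With $H=0$ and $L=\Pi$, the propagator is

$$
G_{t,0}=e^{Y_t-t}\,\Pi+(\mathbb 1-\Pi).
$$

For input $\phi$, the physical law of $Y_t$ is a mixture of $\mathcal N(2t,t)$ and $\mathcal N(0,t)$, with weights $\operatorname{tr}\Pi\phi$ and $1-\operatorname{tr}\Pi\phi$. As $t\to\infty$, the kernel therefore converges to that of the projective measurement $\{\Pi,\mathbb 1-\Pi\}$.

The instrument obtained by recording the sign of $Y_t-t$ also converges to this measurement, since its off-diagonal blocks are bounded by $\mathbb E_0e^{Y_t-t}=e^{-t/2}$.

*Step 2. Transfer between blocks.* Let $v,w$ be unit vectors in opposite blocks. Take $H=0$ and $L=|w\rangle\langle v|$ for a time $t$, and put $q=1-e^{-t}$. Then

$$
G_{t,0}=\big(\mathbb 1-q|v\rangle\langle v|\big)^{1/2}+Z\,|w\rangle\langle v|,\qquad Z=\int_0^te^{-r/2}dY_r,\quad\mathbb E_0Z^2=q .
$$

Follow this by a block measurement, and call the combination a *transfer step*. It leaves states in the block of $w$ unchanged. On the block of $v$, it has two outcomes, with Kraus operators

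$$
\sqrt q\,|w\rangle\langle v|\qquad\text{and}\qquad\big(\mathbb 1-q|v\rangle\langle v|\big)^{1/2}. \tag{12}
$$

Now keep $w$ and $t$ fixed, and apply one transfer step for each $v$ in an orthonormal basis of the opposite block. On that block, the second operators in (12) multiply to $e^{-t/2}\mathbb 1$. The resulting kernel $J_{w,t}$ thus replaces a state of the opposite block by $[w]$ with probability $1-e^{-t}$, and otherwise leaves it unchanged.

*Step 3. A classical Markov chain.* Let $\mu=\sum_ip_i\delta_{\chi_i}$ be finite, with all $p_i>0$ and with states in both blocks. On the set $\{\chi_j\}$ we have $J_{\chi_i,t}=e^{t\Omega_i}$, where $\Omega_i$ generates jumps at unit rate to $\chi_i$ from the opposite block. By the Lie product formula,

$$
\Big(\prod_iJ_{\chi_i,\,p_it/k}\Big)^k\longrightarrow\exp\Big(t\sum_ip_i\Omega_i\Big)\qquad(k\to\infty).
$$

The limiting chain jumps from $j$ to $i$ at rate $p_i$ whenever they lie in opposite blocks. It is irreducible and reversible with respect to $(p_i)$. Starting from $\chi_1$ and letting $t\to\infty$ shows that $\mu$ is feedback-free.

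*Step 4. The general case.* The ensembles of Step 3 are dense among all ensembles on $V_1\cup V_2$, which settles the orthogonal case. Any other decomposition is the image of an orthogonal one under an invertible operator, so (11) completes the proof. ∎

## III. The final stretch of a protocol

Both obstructions come from a window at the end of the protocol. A terminal window is also used in [6], for prescribed noise and bounded control. Here the couplings and Hamiltonian are unrestricted, so we first need a clock that controls both.

### Normal form

**Lemma 2.** *Fix a density matrix $\rho$. Every $\nu\in\mathcal R$ is generated from a deterministic pure state by a protocol such that, for almost every $t$,*

$$
H_t=0,\qquad\operatorname{tr}(\rho L_{m,t})=0,\qquad\sum_m\|L_{m,t}\|_2^2=1. \tag{13}
$$

*Proof.* For any scalar $c$,

$$
\mathcal K_L=\mathcal K_{L-c},\qquad\mathcal D_L(\psi)=\mathcal D_{L-c}(\psi)+\tfrac12[\bar cL-cL^\dagger,\psi].
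$$

Solve, backwards from $U_T=\mathbb 1$, the equation

$$
\dot U_t=\Big(-iH_t+\tfrac12\sum_m\big(\bar c_{m,t}L_{m,t}-c_{m,t}L_{m,t}^\dagger\big)\Big)U_t,\qquad c_{m,t}=\operatorname{tr}(L_{m,t}U_t\rho U_t^\dagger).
$$

This is a deterministic ODE on the unitary group, Lipschitz in $U$, so it has a global solution. The process $U_t^\dagger\psi_tU_t$ has a deterministic initial state and the same final state as $\psi_t$. It solves (1) with no Hamiltonian and with couplings $U_t^\dagger(L_{m,t}-c_{m,t})U_t$. This gives the first two conditions.

For these new couplings, use $\int_0^t\sum_m\|L_{m,r}\|_2^2\,dr$ as the time variable. The state does not move while this deterministic clock is stopped, and the time change gives the third condition. ∎

### Two estimates

**Lemma 3.** *Assume (13), and let $\rho_t=\mathbb E\psi_t$. For $s\le t$,*

$$
\|\rho_s\|\le e^{t-s}\|\rho_t\|,\qquad\mathbb E[1-\operatorname{tr}(\psi_s\psi_t)]\le(t-s)\|\rho_s\|. \tag{14}
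$$

*Proof.* The mean $\bar G=\mathbb E_0G_{t,s}$ solves $\partial_t\bar G=-\frac12\Lambda_t\bar G$, with $\Lambda_t\ge0$ and $\operatorname{tr}\Lambda_t=1$. Hence

$$
\|\bar G\|\le1,\qquad\|\bar G^{-1}\|\le e^{(t-s)/2},\qquad\|\mathbb 1-\bar G\|_1\le\tfrac12(t-s).
$$

The first estimate follows from $\rho_t=\mathbb E_0[G_{t,s}\rho_sG_{t,s}^\dagger]\ge\bar G\rho_s\bar G^\dagger$. For the second, (9) gives

$$
\mathbb E[\operatorname{tr}(\phi\psi_t)\mid\psi_s=\phi]=\mathbb E_0|\langle\phi|G_{t,s}|\phi\rangle|^2\ge2\operatorname{Re}\langle\phi|\bar G|\phi\rangle-1 .
$$

The mean infidelity is thus at most $2\operatorname{Re}\operatorname{tr}\rho_s(\mathbb 1-\bar G)\le(t-s)\|\rho_s\|$. ∎

## IV. Symmetry of feedback-free ensembles

We prove Theorem 1(b,c). The change of measure in Step 2 is the device behind the support theorem [16], made uniform over protocols. Step 3 is Nagumo's invariance argument [17].

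Let $S$ be the support of a feedback-free ensemble $\mu$, and $\rho$ its mean. Distances in this section are Frobenius distances, and $C$ denotes constants independent of the protocol. The field $\mathcal K_B$ is real-linear in $B$. On pure states, its norm and its Lipschitz constant are at most $C\|B\|_2$, and its flow is $[x]\mapsto[e^{sB}x]$.

*Step 1. Choice of $K$.* If $\mu=\delta_\chi$, take $K=\chi$. Otherwise, choose protocols in normal form, with durations $T_n$ and final laws $\nu_n$, such that $\epsilon_n=\mathcal I(\mu,\nu_n)\to0$. Since $\mu$ is not a point mass, (14) implies $\liminf T_n>0$. We can therefore choose $0<\tau_n\le\min(T_n,1)$ with

$$
\tau_n\to0,\qquad\epsilon_n\,e^{1/\tau_n}\to0. \tag{15}
$$

We drop the index $n$ from $T$, $\tau$ and the process. Time integrals run over $[T-\tau,T]$ unless indicated. By (14), the law of $\phi=\psi_{T-\tau}$ converges to $\mu$.

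View the operators on $\mathcal H$ as a real space of dimension $2d^2$, with inner product $\langle X,X'\rangle=\operatorname{Re}\operatorname{tr}X^\dagger X'$. The map

$$
\Sigma_n(X)=\frac1\tau\int\sum_m\langle L_{m,t},X\rangle L_{m,t}\,dt
$$

is positive and has trace one. Let $X_n$ be a unit eigenvector for its largest eigenvalue $\ell_n\in[1/(2d^2),1]$, and put $K_n=\ell_nX_n$. Along a subsequence, $K_n\to K\ne0$. By (13), $\operatorname{tr}\rho K=0$, so $K$ is not a multiple of the identity.

*Step 2. Tilting the noise.* Fix $s\in[-1,1]$, and define

$$
h_{m,t}=\frac s\tau\langle L_{m,t},X_n\rangle,\qquad B_t=\sum_mh_{m,t}L_{m,t}.
$$

By (13) and Cauchy–Schwarz,

$$
\int\sum_mh_{m,t}^2\,dt\le\frac1\tau,\qquad\int\|B_t\|_2\,dt\le|s|,\qquad\int B_t\,dt=sK_n .
$$

Let $\mathbb Q$ be the Cameron–Martin measure under which $dW^m=h_{m,t}\,dt+d\widetilde W^m$ on the window, with $\widetilde W$ a Wiener process. The law of $\phi$ is unchanged, and $\mathbb E[(d\mathbb Q/d\mathbb P)^2]\le e^{1/\tau}$. Since $\|\psi-\chi\|_2^2=2(1-\operatorname{tr}\psi\chi)$, Cauchy–Schwarz and (15) give

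$$
\mathbb E_{\mathbb Q}\operatorname{dist}(\psi_T,S)\le\big(2\epsilon_ne^{1/\tau}\big)^{1/2}\to0. \tag{16}
$$

Under $\mathbb Q$, the SSE reads

$$
\psi_t=\phi+\int_{T-\tau}^t\mathcal K_{B_r}(\psi_r)\,dr+\xi_t,
$$

where $\xi_t$ collects the dissipator and the integrals against $\widetilde W$. By (13) and Doob's inequality, $\xi^*=\sup_t\|\xi_t\|_2$ satisfies $\mathbb E_{\mathbb Q}\xi^*\le C\sqrt\tau$. We have $\|\psi_t-\phi\|_2\le C|s|+\xi^*$, and inserting this into the integral yields

$$
\|\psi_T-\phi-s\mathcal K_{K_n}(\phi)\|_2\le Cs^2+C\xi^* .
$$

Together with (16), this shows that

$$
\mathbb E\big(\operatorname{dist}(\phi+s\mathcal K_{K_n}(\phi),S)-Cs^2\big)_+\to0 .
$$

In the limit, a continuous nonnegative function has zero integral against $\mu$, so it vanishes on $S$. Hence

$$
\operatorname{dist}\big(\chi+s\mathcal K_K(\chi),S\big)\le Cs^2\qquad(\chi\in S,\ |s|\le1). \tag{17}
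$$

*Step 3. Invariance of the support.* Let $\Phi_s$ be the flow (3). For $|s|\le1$, it has Lipschitz constant at most $e^{C|s|}$, and $\Phi_s(\chi)=\chi+s\mathcal K_K(\chi)+O(s^2)$ uniformly in $\chi$. Applying (17) at a point of $S$ nearest to $\psi$ gives

$$
\operatorname{dist}(\Phi_s\psi,S)\le e^{C|s|}\operatorname{dist}(\psi,S)+Cs^2 .
$$

For any real $s$ and large $k$, iterate this $k$ times with step $s/k$, starting from $\chi\in S$. We obtain

$$
\operatorname{dist}(\Phi_s\chi,S)\le Ce^{C|s|}s^2/k\to0 .
$$

This holds for both signs of $s$, so $\Phi_sS=S$.

*Step 4. Atoms.* We return to the original measure $\mathbb P$. The matrix

$$
\Xi=\tau^{-1/2}\sum_m\int L_{m,t}\,dW^m_t
$$

is centred Gaussian with covariance $\Sigma_n$, and is independent of $\phi$. By Itô's isometry and (14),

$$
\psi_T=\phi+\sqrt\tau\,\mathcal K_\Xi(\phi)+O_{L^2}(\tau).
$$

Couple $\chi\sim\mu$ optimally to $\psi_T$. By (15), $\epsilon_n/\tau\to0$, and we also have $\phi-\chi\to0$ in probability. Therefore $\mathcal K_\Xi(\chi)-(\chi-\phi)/\sqrt\tau\to0$ in probability. If $\chi_0$ is an atom of mass $p>0$, it follows that for every $r>0$,

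$$
\liminf_n\,\mathbb P\Big(\big\|\mathcal K_\Xi(\chi_0)-(\chi_0-\phi)/\sqrt\tau\big\|_2\le r\Big)\ge p. \tag{18}
$$

Suppose that $\mathcal K_K(\chi_0)\ne0$. Write $\Xi=\zeta K_n/\sqrt{\ell_n}+\Xi'$, where $\zeta$ is standard normal and independent of $(\Xi',\phi)$. Given $(\Xi',\phi)$, the event in (18) confines $\zeta$ to an interval of length at most $2r/\|\mathcal K_{K_n}(\chi_0)\|_2$. For small $r$ this contradicts (18). Hence $\mathcal K_K(\chi_0)=0$, and the flow fixes $\chi_0$. This proves (b).

*Step 5. Conclusion.* Under either hypothesis of (c), the flow fixes all of $S$. In the discrete case the atoms are dense in $S$, and in the totally disconnected case each orbit is a connected subset of $S$. Thus $S$ consists of eigenvectors of $K$.

If $S$ does not span $\mathcal H$, it lies in a hyperplane and is split. If it spans $\mathcal H$, then $K$ is diagonalisable with at least two distinct eigenvalues. We take one eigenspace as $V_1$ and the sum of the others as $V_2$. The converse is part (a). ∎

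## V. The optimal infidelity

We prove (4) and (6). The last assertion of Theorem 2 is proved in Sec. VII.

### Upper bound

Let $v$ be a unit eigenvector of $\rho$ with eigenvalue $\lambda=\lambda_{\min}(\rho)$. Replace each $|\chi\rangle$ by its normalised projection onto $v^\perp$, or by a fixed state in $v^\perp$ if the projection vanishes. The infidelity is $|\langle v|\chi\rangle|^2$, whose mean is $\lambda$. The new ensemble is split, so Theorem 1(a) gives (4).

### Lower bound

In this subsection, $C$ depends only on $\kappa\ge1$. Put

$$
\tau=\tfrac1{10}\ln(1/\beta),\qquad\theta=\beta^{3/4}.
$$

We may assume $\tau\ge1$ and $\beta^{-9/10}\ge4\kappa$, since otherwise (6) is trivial for large $C_\kappa$. Take $\nu\in\mathcal R$, generated in normal form with respect to $\rho$, and let $\epsilon=\mathcal I(\mu,\nu)$. We may also assume $\epsilon\le1/d$.

*Step 1. The start of the window.* Up to a phase, any two pure states are related by

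$$
|\psi\rangle=\sqrt{1-u}\,|\chi\rangle+\sqrt u\,|\chi_\perp\rangle,\qquad u=1-\operatorname{tr}\chi\psi, \tag{19}
$$

with $\chi_\perp$ orthogonal to $\chi$. Hence $\psi\le2\chi+2u\mathbb 1$. Averaging over an optimal coupling gives $\|\rho_T\|\le2\|\rho\|+2\epsilon\le4\kappa/d$.

Since $\|\rho_0\|=1$ and $d\ge1/\beta$, Lemma 3 gives $e^T\ge d/(4\kappa)\ge e^\tau$. The protocol therefore contains a final window of length $\tau$. Shift time so that this window is $[0,\tau]$. By Lemma 3 and the triangle inequality for $\sqrt{\mathcal I}$, the state at its start can be coupled to $\chi\sim\mu$ so that

$$
\epsilon_0:=\mathbb E[1-\operatorname{tr}\chi\psi_0]\le2\epsilon+2\tau e^\tau\,\frac{4\kappa}d\le\frac{C\tau e^\tau}{d}. \tag{20}
$$

We take $(\chi,\psi_0)$ independent of the Wiener increments in the window. Define

$$
u_t=1-\operatorname{tr}\chi\psi_t,\qquad\mathcal G=\{u_0\le\theta\},\qquad m_k(t)=\mathbb E[u_t^k;\mathcal G].
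$$

*Step 2. Drift and noise of $u_t$.* Suppressing time indices, set

$$
a=\sum_m\|L_m|\chi\rangle\|^2,\qquad a'=\sum_m\|L_m^\dagger|\chi\rangle\|^2,\qquad z=\sum_m|\operatorname{tr}L_m\chi|^2 .
$$

Both $\Lambda=\sum_mL_m^\dagger L_m$ and $\sum_mL_mL_m^\dagger$ are positive with trace one. Equations (5) and (13) therefore give

$$
\mathbb Ea\ge\lambda,\qquad\mathbb Ea^2,\ \mathbb Ea'^2\le\frac{\kappa^2}{d^2}+\frac\beta d\le\frac{C\beta}d,\qquad\mathbb Ez\le\frac\beta d. \tag{21}
$$

Write $du=b\,dt+\sum_m\sigma_m\,dW^m$. From (1) and (19),

$$
b=(1-u)a+\sqrt{u(1-u)}\,\operatorname{Re}\langle\chi|\Lambda|\chi_\perp\rangle-\sum_m|\langle\chi|L_m|\psi\rangle|^2,
$$

$$
\sigma_m=-2\operatorname{Re}\big(\langle\psi|\chi\rangle\langle\chi|(\mathbb 1-\psi)L_m|\psi\rangle\big).
$$

We have $|\langle\chi|\Lambda|\chi_\perp\rangle|\le\sqrt a$, and the last sum in $b$ is at most $2z+2ua'$. Using $\sqrt{au}\le(a+u)/2$ for the lower bound, we get

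$$
\tfrac12(a-u)-u(a+2a')-2z\ \le\ b\ \le\ a+\sqrt{au}. \tag{22}
$$

Since $\|(\mathbb 1-\psi)|\chi\rangle\|^2=u$, we also have

$$
\sum_m\sigma_m^2\le4u\,\langle\psi|\Lambda|\psi\rangle\le4u\,(\sqrt a+\sqrt u)^2. \tag{23}
$$

*Step 3. Second moment.* By (22), (23) and Young's inequality,

$$
2ub+\sum_m\sigma_m^2\le4u^2+10u^{3/2}a^{1/2}+6ua\le5u^2+Ca^2 .
$$

The event $\mathcal G$ is determined at time $0$, so Itô's formula gives $\dot m_2\le5m_2+C\beta/d$. Also $m_2(0)\le\theta\epsilon_0$. Thus, for $t\le\tau$,

$$
m_2(t)\le e^{5\tau}\Big(\theta\epsilon_0+\frac{C\beta}d\Big)\le\frac Cd\big(\tau\beta^{3/20}+\beta^{1/2}\big)\le\frac{C\beta^{1/10}}d. \tag{24}
$$

*Step 4. First moment.* Markov's inequality gives $\mathbb P(\mathcal G^c)\le\epsilon_0/\theta$. By Cauchy–Schwarz, (20), (21) and (24),

$$
\mathbb E[a;\mathcal G^c]\le\frac Cd\big(\tau\beta^{3/20}\big)^{1/2}\le\frac{C\beta^{1/20}}d,\qquad
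\mathbb E[u(a+2a');\mathcal G]\le\frac{C\beta^{1/2}}d .
$$

The lower bound in (22) now yields

$$
\dot m_1\ge\tfrac12(\lambda-m_1)-\frac{C\beta^{1/20}}d .
$$

We integrate this, using $m_1(0)\ge0$, $e^{-\tau/2}=\beta^{1/20}$ and $\lambda\le1/d$, and obtain

$$
m_1(\tau)\ge\lambda-\frac{C\beta^{1/20}}d. \tag{25}
$$

*Step 5. Conclusion.* For $\chi$ in the support $S$ and $u=1-\operatorname{tr}\chi\psi$,

$$
\min_{\chi'\in S}\,(1-\operatorname{tr}\chi'\psi)\ge u-4u^2/\delta^2 .
$$

Indeed, if $\sqrt u\le\delta/2$ then $\chi$ is a nearest point of $S$, and otherwise the right side is negative. The mean of the left side at the final time is at most $\epsilon$. Restricting to $\mathcal G$ and using (24) and (25),

$$
\boxed{\ \epsilon\ \ge\ m_1(\tau)-\frac{4\,m_2(\tau)}{\delta^2}\ \ge\ \lambda-\frac{C\beta^{1/20}}{\delta^2d}.\ }
$$

Taking the infimum over $\nu$ proves (6). ∎

## VI. Open-loop measurements

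We prove Theorem 3. An open-loop measurement has effects $F_i=\mathbb E_0[\pi_i(Y)\,G^\dagger G]$, where $\pi_i\ge0$ and $\sum_i\pi_i=1$. Write the target effects as $E_i=w_i\chi_i$ with $w_i>0$.

### Necessity

The process $G_{T,T-s}^\dagger$ solves (8) with coefficients $A_{T-s}^\dagger$ and $L_{m,T-s}^\dagger$, driven by the Wiener process $Y_T-Y_{T-s}$. This follows from the expansion of $G$ in iterated integrals with deterministic kernels, because taking the adjoint reverses the order of the factors.

Apply Lemma 1 to this process with $B=\mathbb 1$. It shows that $G^\dagger\Gamma^{-1/2}$ is the Kraus operator of an open-loop protocol, where $\Gamma=\mathbb E_0[GG^\dagger]$ has trace $d$. This protocol unravels the Petz map associated with the maximally mixed input.

Diagonalise $\Gamma=\sum_k\gamma_k|k\rangle\langle k|$, and start the protocol from $|k\rangle$ with probability $\gamma_k/d$. This initial ensemble is split, so the output ensemble $\nu$ is feedback-free. Attach a label $i$ to the output through the joint law

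$$
\mathbb E[f(\psi);\,i]=\frac1d\sum_k\mathbb E_0\Big[\pi_i\,\big\|G^\dagger|k\rangle\big\|^2f\big([G^\dagger|k\rangle]\big)\Big].
$$

Its $\psi$-marginal is $\nu$, and $\mathbb E[\psi;\,i]=F_i/d$.

If $F_i\to E_i$ along a sequence of protocols, the label probabilities tend to $w_i/d$. The mean infidelity between $\psi$ and $\chi_i$ is

$$
\frac1d\sum_i\operatorname{tr}F_i(\mathbb 1-\chi_i)\to0 .
$$

Hence $\sum_i(w_i/d)\,\delta_{\chi_i}$ is feedback-free. By Theorem 1(c), its states lie in $V_1\cup V_2$ for some decomposition of $\mathcal H$.

Let $\Pi_j$ be the sum of the effects with range in $V_j$. Since $\Pi_1+\Pi_2=\mathbb 1$, the operator $\Pi_1$ is the projection onto $V_1$ along $V_2$. It is Hermitian, so $V_1\perp V_2$, and it commutes with every $E_i$.

### Sufficiency

Each $\chi_i$ now lies in $V_1=\operatorname{ran}\Pi$ or in $V_2=V_1^\perp$. Begin with a block measurement. Let $E_1,\dots,E_k$ be the effects on $V_1$, and fix $\eta\in(0,1)$. Following [13], define on $V_1$

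$$
D_0=\mathbb 1,\qquad Q_j=(1-\eta)(D_{j-1}^\dagger)^{-1}E_jD_{j-1}^{-1},\qquad D_j=(\mathbb 1-Q_j)^{1/2}D_{j-1}.
$$

By induction,

$$
D_{j-1}^\dagger(\mathbb 1-Q_j)D_{j-1}=\mathbb 1-(1-\eta)\sum_{i\le j}E_i\ge\eta\mathbb 1 .
$$

So the recursion is well defined, and $Q_j=q_j|v_j\rangle\langle v_j|$ with $q_j<1$.

Apply the transfer steps (12) with these $v_j,q_j$ and a fixed $w\in V_2$, regardless of the outcomes. The event that the initial block is $V_1$ and the first transfer occurs at step $j$ has effect $D_{j-1}^\dagger Q_jD_{j-1}=(1-\eta)E_j$.

Inputs found in $V_2$ have not been disturbed further, and we next apply the corresponding sequence for $V_2$. The initial block and the first transfer determine the reported label. The remaining outcomes have total effect $\eta\mathbb 1$ and are labelled arbitrarily. Approximating each block measurement as in Sec. II and letting $\eta\to0$ gives the target POVM.

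### Randomised protocols

For a fixed number of outcomes, the limits of open-loop measurements form a compact set in a finite-dimensional space. Its convex hull is therefore compact, and contains all limits of randomised protocols. An extreme POVM lies in this hull only if it lies in the set itself.

Trine and SIC POVMs have linearly independent rank-one effects, so they are extreme. Their states are pairwise non-orthogonal, so no nontrivial projector commutes with all their effects. They therefore lie outside the hull. ∎

## VII. Examples

### Curves on the Bloch sphere

Any circle is filled by random rotations about its axis. Conversely, suppose that a smoothly embedded closed curve $S$ is invariant under (3). In a suitable Möbius coordinate, the flow is $z\mapsto z+s$ or $z\mapsto e^{cs}z$ with $c\ne0$. It has at most two fixed points, so $S$ contains the closure of a nontrivial orbit.

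For translations and for imaginary $c$, this closure is a circle, which must then be all of $S$. If $c$ is neither real nor imaginary, the orbit spirals into $0$, contradicting smoothness. If $c$ is real, $S$ consists of two rays from $0$ to $\infty$. Smoothness at $0$ makes them opposite, so $S$ is again a circle.

### Stabiliser states

These form a projective 2-design [18]. Hence $\rho=\mathbb 1/d$, and the left side of (5) equals

$$
\frac{\|B\|_2^2-|\operatorname{tr}B|^2/d}{d(d+1)}\le\frac{\|B\|_2^2}{d^2}.
$$

Distinct stabiliser states have $\operatorname{tr}\chi\chi'\le1/2$. Equations (4) and (6) give (7).

### Random data sets and the worst case

We use the matrix Chernoff bounds [19]. Let $X_j$ be independent positive semidefinite $D\times D$ matrices with $\|X_j\|\le1$ and $\sum_j\mathbb EX_j=m\mathbb 1$. Then, for $0<\eta\le1$ and $t\ge6m$,

$$
\mathbb P\Big(\Big\|\sum_jX_j-m\mathbb 1\Big\|\ge\eta m\Big)\le2De^{-\eta^2m/3},\qquad
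\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le D\,2^{-t}.
$$

Let $\chi_1,\dots,\chi_N$ be independent Haar states, with $N/(d\ln d)\to\infty$ and $N\le2^{d/3}$. Each of the following three properties holds with probability tending to one.

*Mean state.* The first bound, with $X_j=\chi_j$, gives $\|d\rho-\mathbb 1\|=O\big(\sqrt{d\ln d/N}\big)$.

*Covariance.* Apply the second bound to the maps

$$
B\mapsto(\chi_j-\mathbb 1/d)\operatorname{tr}[(\chi_j-\mathbb 1/d)B]
$$

on traceless operators. Here $D=d^2-1$ and $m=N/(d(d+1))$, and we take $t=6N/d^2+3\log_2d$. Centring at the empirical mean can only reduce a second moment, so (5) holds with

$$
\beta=\frac6d+\frac{3d\log_2d}N .
$$

*Separation.* For $i\ne j$ we have $\mathbb P(\operatorname{tr}\chi_i\chi_j>1/2)=2^{-(d-1)}$. A union bound allows $\delta^2=1/2$.

Equations (4) and (6), with $\kappa=2$, now give $d\,\Delta(\mu)\to1$ in probability. Taking $N=d^3$ gives $\beta=O(1/d)$ and $d\,\lambda_{\min}=1-O(\sqrt{\ln d}/d)$. Therefore

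$$
\boxed{\ \sup_\mu\Delta(\mu)=\frac{1-O(d^{-1/20})}{d},\ }
$$

which completes the proof of Theorem 2. ∎
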